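\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsubsection}{\arabic{subsubsection})}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ph}{\widehat{\Pb}_N}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{^{\intercal}}
\newcommand{\dist}{\operatorname{dist}}
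\newcommand{\se}{\operatorname{se}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact Rates and Minimax-Optimal Confidence Intervals for the Optimizers of Chance-Constrained Programs under Wasserstein Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the optimizer of a chance-constrained program can be located from $N$ samples, and how close its Wasserstein distributionally robust version comes to this limit. For regular programs, the robust optimizer with radius $\theta$ has error of exact order $\sqrt{\theta}+N^{-1/3}$, simultaneously for all small $\theta$. Hence no choice of radius, even a data-dependent one, beats the cube-root rate. We also find the limit law, which becomes Gaussian once $\theta\gg N^{-2/3}$. We then show that the barrier is overcome by solving the robust program at a fixed number of radii and regressing the solutions on powers of $\sqrt{\theta}$. For densities of smoothness $s>1$, the intercept attains the rate $N^{-s/(2s+1)}$ in every dimension, and we prove that this rate is minimax optimal. With slightly smaller radii, the ordinary Student interval of this regression is an asymptotically exact confidence interval for the true optimizer.
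\end{abstract}

\section{Introduction}

Many decisions in engineering must respect constraints whose data are random. A \emph{chance-constrained program} (CCP) asks for the cheapest decision that violates these constraints with probability at most $\alpha$. When the distribution is known only through samples, a popular substitute is the \emph{distributionally robust chance-constrained program} (DRCCP). It imposes the same requirement on every distribution within Wasserstein distance $\theta$ of the empirical one, and it admits exact finite-dimensional reformulations \cite{chen,xie,hota}.

Cherukuri and Hota \cite{source}, building on \cite{esfahani}, proved that the optimizers of the DRCCP converge to those of the CCP when the radius shrinks suitably. They closed with two questions. What is the rate of this convergence? And can the robust solutions be turned into confidence intervals for the true optimizers?

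For smooth losses such questions are well understood. The robust optimizer has Gaussian fluctuations of order $N^{-1/2}$ about a bias that depends on the radius \cite{bms,bs}. That theory rests on a central limit theorem for the gradient of the loss, which is unavailable for an indicator. For indicator losses, the worst-case probability is known to be a regularized ramp loss \cite{honguyen}. Yang and Gao \cite{yanggao} expanded it in the radius and showed that radii below $N^{-1/2}$ often suffice for generalization. Those results concern the value of the loss, not the location of the optimizer. Stability theory for CCPs \cite{henrion} gives H\"older-type upper bounds on the displacement of optimizers. To our knowledge, the exact rate of the robust optimizer, its limit law, and the best rate achievable by any method have not been determined.

In this paper, we answer both questions of \cite{source} for regular individual and joint chance constraints, with no convexity assumption.
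\begin{enumerate}
\item The error of the robust optimizer is of exact order $\sqrt\theta+N^{-1/3}$, simultaneously for all small radii (Theorem~\ref{th:rate}). We find its limit law on both sides of, and at, the critical radius $N^{-2/3}$ (Theorem~\ref{th:law}).
\item A weighted regression of a fixed number of robust solutions attains the faster rate $N^{-s/(2s+1)}$ and yields asymptotically exact confidence intervals (Theorem~\ref{th:ci}). It uses the DRCCP solver as a black box. No density, gradient or Hessian is estimated, and there is no resampling.
\item No estimator or confidence interval improves on $N^{-s/(2s+1)}$, in a neighborhood of any regular instance (Theorem~\ref{th:lower}).
\end{enumerate}
Thus every single Wasserstein ball gives a statistically suboptimal estimate of the optimizer, while a few balls together give an optimal one.

We borrow several ideas from statistics. Cube-root asymptotics for indicator criteria are due to Kim and Pollard \cite{kp}. Horowitz \cite{horowitz,horowitz2} showed that higher-order kernel smoothing gives faster, and optimal, rates for the maximum score estimator. Smoothing of chance constraints is studied in \cite{pena}. Bias reduction by combining bandwidths or regularization levels appears in \cite{schucany,bach}, and Student intervals from independent batches appear in \cite{im}. Our main technical step is a pathwise description of the robust optimizer (Lemma~\ref{le:opt}). It shows that the DRCCP selects a smoothing bandwidth of order $\sqrt\theta$ by itself, and that the optimizer tracks a deterministic curve that is smooth in $\sqrt\theta$ up to $\theta=0$.

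\medskip
\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $B(x,\delta)$ for its balls, $[N]:=\{1,\dots,N\}$, $u_+:=\max(u,0)$, $\Pb g:=\int g\,d\Pb$, and $w(\xi):=1+|\xi|$. Smooth means $C^\infty$. Throughout, $s>1$ and $\ell:=\lceil s\rceil-1$. The space $C^s$ consists of functions with bounded derivatives up to order $\ell$ whose $\ell$-th derivatives are H\"older with exponent $s-\ell$. We set $\|f\|_s:=\sup_\xi \exp(|\xi|)\|f\|_{C^s(B(\xi,1))}$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $N$, the radius, or the samples. Weak convergence is denoted by $\Rightarrow$. Probabilities are outer probabilities where needed.

\section{Technical Preliminaries}

We recall the reformulation of worst-case probabilities and the tools from empirical process theory that we use.

\subsubsection{Wasserstein ambiguity sets}

Let $\|\cdot\|$ be a norm on $\Rb^m$ with dual norm $\|\cdot\|_*$, and let $\dist$ and $W_1$ be the associated point-to-set and $1$-Wasserstein distances. Let $\Ph$ be the empirical distribution of $N$ independent samples from $\Pb$. For $\theta>0$, let $\MM_N^\theta$ be the set of distributions $\Qb$ on $\Rb^m$ with $W_1(\Qb,\Ph)\le\theta$. For a nonempty open set $U$ and $\alpha\in(0,1)$,
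\begin{equation}\label{eq:dual}
\sup_{\Qb\in\MM_N^\theta}\Qb(U)\le\alpha
\quad\Longleftrightarrow\quad
\max_{t\ge0}\big\{\alpha t-\Ph\,(t-\dist(\cdot,U))_+\big\}\ge\theta .
\end{equation}
This is proved for closed sets in \cite[Section 2.2]{chen}; see also \cite{xie}. The supremum is the same for $U$ and its closure. Indeed, mass in the closure can be moved into $U$ at arbitrarily small cost, and mixing with $\Ph$ restores the budget.

\subsubsection{Empirical processes}

For a class $\mathcal G$ of functions, let $n(\eps)$ be the least number of brackets of $L^2(\Pb)$-size $\eps$ that cover it, and put $J(\delta):=\int_0^\delta\sqrt{1+\log n(\eps)}\,d\eps$.

(E1) If $|g|\le\bar g$ for all $g\in\mathcal G$, then $\Eb\sup_{g\in\mathcal G}|(\Ph-\Pb)g|\le CN^{-1/2}J(\|\bar g\|_{L^2(\Pb)})$, with $C$ universal \cite[Theorem 2.14.2]{vw}.

(E2) Let the classes $\{g_{N,u}\}$ be indexed by $u$ in a compact Euclidean set, with envelopes that are bounded in $L^2(\Pb)$ and satisfy $\sup\bar g_N=o(\sqrt N)$. Suppose that the covariances converge and that, whenever $\delta_N\to0$, both $\sup_{|u-u'|\le\delta_N}\Pb(g_{N,u}-g_{N,u'})^2$ and $J_N(\delta_N)$ tend to zero. Then $\sqrt N(\Ph-\Pb)g_{N,\cdot}$ converges weakly, in the uniform norm, to a continuous Gaussian process \cite[Theorem 19.28]{vdv}.

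(E3) Let processes on a Euclidean space converge weakly, uniformly on compact sets, to a continuous process with an almost surely unique minimizer. Then any tight sequence of their minimizers converges weakly to that minimizer \cite[Theorem 3.2.2]{vw}. A continuous Gaussian process whose increments all have positive variance has at most one minimizer, almost surely \cite[Lemma 2.6]{kp}.

We also use a standard summation over dyadic scales. Let $\omega\ge0$ be a nondecreasing random function with $\Eb\,\omega(\delta)\le C\delta_0^{2-\gamma}\delta^\gamma$ for $\delta\ge\delta_0$, and let $\gamma'>\gamma>0$. Then
\begin{equation}\label{eq:peel}
\omega(\delta)\le M\delta_0^{2-\gamma'}(\delta+\delta_0)^{\gamma'}\quad\text{for all }\delta\ge0,\qquad\text{with }\Eb M\le C .
\end{equation}
To see this, take $M:=\delta_0^{-2}\sum_{k\ge0}2^{-(k-1)\gamma'}\omega(2^k\delta_0)$.

\section{Distributionally robust chance-constrained programs and their rate of convergence}\label{sec:rate}

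Let $X\subset\Rb^n$ be compact, $c\in\Rb^n$, $\alpha\in(0,1)$, and $F:=\max_{j\in[p]}F_j$, where each $F_j:\Rb^n\times\Rb^m\to\Rb$ is smooth. The CCP is
\begin{equation}\label{eq:ccp}
\min_{x\in X}\ c\tr x\qquad\text{s.t.}\quad\Pb(F(x,\xi)\le0)\ge1-\alpha,
\end{equation}
and the DRCCP is
\begin{equation}\label{eq:drccp}
\min_{x\in X}\ c\tr x\qquad\text{s.t.}\quad\inf_{\Qb\in\MM_N^\theta}\Qb(F(x,\xi)\le0)\ge1-\alpha .
\end{equation}
The unsafe set is $U(x):=\{\xi\mid F(x,\xi)>0\}$. We work in a neighborhood of a reference distribution $\Pb_0$, for which \eqref{eq:ccp} has an optimizer $x_0$. Its density $f_0$ satisfies $\|f_0\|_s<\infty$. All densities below vanish outside a fixed closed set $\Sc$.

\begin{assumption}[Regularity of the constraint function]\label{as:F}
One of the following holds.
\begin{enumerate}
\item $\Sc=\Rb^m$ and $F_j(x,\xi)=a_j(x)\tr\xi-d_j(x)$. The vectors $a_j(x_0)$, $j\in[p]$, are linearly independent, and each $\|a_j(\cdot)\|_*$ is smooth near $x_0$.
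\item $\Sc$ is compact and $\|\cdot\|$ is Euclidean. At each $\xi\in\Sc$ with $F(x_0,\xi)=0$, the gradients $\nabla_\xi F_j(x_0,\xi)$ of those $F_j$ that vanish there are linearly independent.
\end{enumerate}
\end{assumption}

The first lemma introduces the \emph{margin} $\rho$, a signed distance to the unsafe set, and collects the properties we need. It is proved in the appendix.

\begin{lemma}[Calculus near the boundary of the unsafe set]\label{le:calc}
Under Assumption~\ref{as:F}, there are an open ball $V$ around $x_0$, a number $\tau>0$, and a function $\rho:V\times\Rb^m\to\Rb$, none depending on $s$, with the following properties. Let $\Pb$ have a density $f$ with $\|f\|_s<\infty$. For $z=(x,t)\in V\times[-\tau,\tau]$, put
\[
g_z:=\one\{\rho(x,\cdot)\le t\},\qquad G(z):=\Pb g_z,
\]
and let $\nu_z$ be the surface measure on $\{\rho(x,\cdot)=t\}$ weighted by $f/|\nabla_\xi\rho|$.
\begin{enumerate}
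\item On $\Sc$, we have $U(x)=\{\rho(x,\cdot)<0\}$, $\min\{\dist(\cdot,U(x)),2\tau\}=\min\{\rho(x,\cdot)_+,2\tau\}$, and $|\rho(x,\cdot)-\rho(x',\cdot)|\le C|x-x'|w$.
\item The restriction of $\Pb$ to $\{|\rho(x,\cdot)|\le\tau\}$ is $\int_{-\tau}^\tau\nu_{(x,t)}\,dt$. Moreover,
\[
\nabla G(z)=\int(-\nabla_x\rho,1)\,d\nu_z,\qquad
\|G\|_{C^{s+1}}+\Big\|z\mapsto\int\nabla_x\rho\,\nabla_x\rho\tr d\nu_z\Big\|_{C^s}\le C\|f\|_s .
\]
These relations also hold for signed $f$.
\item For $\delta>0$, we have $\Pb[w^4\one\{|\rho(x,\cdot)-t|\le\delta w\}]\le C\|f\|_s\delta$. There is a set $\mathcal R(x,\delta)$ with $\Pb[w^4\one_{\mathcal R(x,\delta)}]\le C\|f\|_s\delta^2$ such that, if $\xi\in\Sc\setminus\mathcal R(x,\delta)$ and $|\rho(x,\xi)|\le\delta w(\xi)$, then $\rho(\cdot,\xi)$ is smooth on $B(x,\delta)\cap V$, with Hessian bounded by $Cw(\xi)$.
\item For $z=(x,0)$ and $u,u'\in\Rb^{n+1}$,
\[
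\lim_{\delta\downarrow0}\delta^{-1}\Pb|g_{z+\delta u}-g_{z+\delta u'}|=\int|(-\nabla_x\rho,1)\tr(u-u')|\,d\nu_z .
\]
\end{enumerate}
\end{lemma}

In particular, $G(x,0)$ is the violation probability of $x$. The robust constraint involves its average
\[
A(x,t):=\int_0^1G(x,at)\,da,\qquad\text{which satisfies}\quad A\in C^{s+1},\quad A+t\,\partial_tA=G .
\]
For $t>0$ we have $A(z)=\Pb\kappa_z$, where $\kappa_z:=\min\{1,(1-\rho(x,\cdot)/t)_+\}$ is a ramp of width $t$. Define
\[
\widehat G(z):=\Ph g_z,\quad\widehat A(z):=\Ph\kappa_z,\quad\Delta:=\widehat G-G,\quad D:=\widehat A-A,\quad R_N:=\sup|\Delta| .
\]
Then $D(x,t)=\int_0^1\Delta(x,at)\,da$, so $|D|\le R_N$. For $U=U(x)$ and $0<t\le\tau$, the concave function of $t$ in \eqref{eq:dual} equals $t(\alpha-\widehat A(x,t))$, and its right derivative is $\alpha-\widehat G(x,t)$.

\begin{lemma}[Sampling errors]\label{le:emp}
In the setting of Lemma~\ref{le:calc}, fix $z'=(x',t')$. The following hold, with constants that depend on $\Pb$ only through a bound on $\|f\|_s$.
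\begin{enumerate}
\item $\Eb R_N\le C/\sqrt N$ and $\Eb\sup_{|z-z'|\le\delta}|\Delta(z)-\Delta(z')|\le C\sqrt{\delta/N}$.
\item If $0<2\delta\le t'\le\tau/2$, then $\Eb\sup_{|z-z'|\le\delta}|D(z)-D(z')|\le C\delta/\sqrt{Nt'}$ and
\[
\Eb\sup_{|z-z'|\le\delta}\big|D(z)-D(z')-(z-z')\tr(\Ph-\Pb)\nabla\kappa_{z'}\big|\le\frac{C\delta}{\sqrt{Nt'}}\Big(\frac\delta{t'}+t'\Big)^{1/3},
\]
where $\nabla\kappa_{z}:=t^{-1}(-\nabla_x\rho,\rho/t)\one\{0<\rho<t\}$.
\item If $t'=0$, then $W_N(u):=N^{2/3}(\Delta(z'+N^{-1/3}u)-\Delta(z'))$ converges weakly, uniformly on compact sets, to a centered continuous Gaussian process $W$ with $W(0)=0$ and
\[
\Eb(W(u)-W(u'))^2=\int|(-\nabla_x\rho,1)\tr(u-u')|\,d\nu_{z'} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $|z-z''|\le\eps^2$, then $g_z$ lies between the two functions $\one\{\rho(x'',\cdot)\le t''\pm C\eps^2w\}$. By Lemma~\ref{le:calc}(iii), this bracket has size at most $C\eps$. Thus the class $\{g_z-g_{z'}:|z-z'|\le\delta\}$ has an envelope of norm at most $C\sqrt\delta$, and $n(\eps)\le(1+C\delta/\eps^2)^{n+1}$. Now (E1) gives the second bound in (i). The first follows with the same brackets and the envelope $1$.

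For (iii), take $\delta$ of order $N^{-1/3}$ and multiply the class by $N^{1/6}$. The same estimates verify the conditions of (E2). The covariances converge by Lemma~\ref{le:calc}(iv), since the means tend to zero.

For (ii), the map $z\mapsto\kappa_z$ is Lipschitz on $B(z',\delta)$ with coefficient
\begin{equation}\label{eq:L}
L:=\frac{Cw}{t'}\one\{|\rho(x',\cdot)|\le Ct'w\},\qquad\Pb L^2\le\frac C{t'},\qquad\Pb L^4\le\frac C{t'^3}.
\end{equation}
Divide the increments $\kappa_z-\kappa_{z'}$ and the remainders $\kappa_z-\kappa_{z'}-(z-z')\tr\nabla\kappa_{z'}$ by $\delta/\sqrt{t'}$. Both classes then satisfy $n(\eps)\le(1+C/\eps)^{n+1}$ and have envelopes of bounded norm. So (E1) gives the first bound.

For the second, we improve the envelope. Suppose $L(\xi)\neq0$ and $\xi$ lies outside the three sets
\[
\{|\rho(x',\cdot)|\le C\delta w\},\qquad\{|\rho(x',\cdot)-t'|\le C\delta w\},\qquad\mathcal R(x',Ct').
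\]
Then $z\mapsto\kappa_z(\xi)$ is smooth on the ball, with Hessian at most $CL/t'$, so the remainder is at most $C\delta^2L/t'$. On these sets it is at most $2\delta L$. By Lemma~\ref{le:calc}(iii), the rescaled remainders have an envelope of norm at most $C(\delta/t'+t')^{1/2}$. Apply (E1) with $J(u)\le Cu^{2/3}$ for bounded $u$.
\end{proof}

We next state the conditions on the reference program. Let $G_0,\nu_0$ denote $G,\nu_{(x_0,0)}$ for $\Pb=\Pb_0$.

\begin{assumption}[Regularity of the optimizer]\label{as:opt}
For $\Pb=\Pb_0$, the point $x_0$ is the unique optimizer of \eqref{eq:ccp}, and $G_0(x_0,0)=\alpha$. Near $x_0$, the set $X$ is given by finitely many smooth constraints $\varphi_i\le0$ $(i\in I)$ and $\varphi_i=0$ $(i\in I')$, all active at $x_0$. In addition:
\begin{enumerate}
\item The vectors $\nabla_xG_0(x_0,0)$ and $\nabla\varphi_i(x_0)$, $i\in I\cup I'$, are linearly independent. Let $T$ be the orthogonal complement of their span.
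\item For some multipliers with $\lambda_0>0$ and $\mu_i>0$ $(i\in I)$, the Lagrangian $c\tr x+\lambda_0G_0(x,0)+\sum_i\mu_i\varphi_i(x)$ is stationary at $x_0$, and its Hessian there is positive definite on $T$.
\item $T\ne\{0\}$, and $\int(\nabla_x\rho\tr u)^2d\nu_0>0$ for all nonzero $u\in T$.
\end{enumerate}
\end{assumption}

Assumptions~\ref{as:F} and~\ref{as:opt} are in force from now on. Let $\PP$ be the set of distributions with a density $f$ satisfying $\|f-f_0\|_s\le r_0$, where $r_0>0$ is sufficiently small. An asymptotic statement holds \emph{uniformly on $\PP$} if it holds when $\Pb\in\PP$ varies arbitrarily with $N$.

It is convenient to use the cost as a coordinate. Let the columns of $E_0$ be an orthonormal basis of $T$, and put
\[
v:=c\tr(x-x_0),\qquad b:=-(\varphi_i(x))_{i\in I},\qquad y:=E_0\tr(x-x_0).
\]
By Assumption~\ref{as:opt}, $c$ and the $\nabla\varphi_i(x_0)$ form a basis of $T^\perp$. So $(v,b,y)$ are smooth local coordinates on $\{\varphi_i=0,\ i\in I'\}$, in which $X=\{b\ge0\}$. We write $z=(v,b,y,t)$, and $z+y'$ means that $y'$ is added to the $y$-coordinate. The properties in Lemma~\ref{le:calc} are preserved by a smooth substitution for $x$, so Lemma~\ref{le:emp} also holds in these coordinates.

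In these coordinates the Lagrangian is $v+\lambda_0G_0-\sum_{i\in I}\mu_ib_i$ up to a constant. Hence, at $(x_0,0)$,
\begin{equation}\label{eq:signs}
\partial_vG_0<0,\qquad\partial_{b_i}G_0>0,\qquad\partial_yG_0=0,\qquad\partial^2_{yy}G_0\succ0,\qquad\partial_tG_0=\nu_0(\Rb^m)>0 .
\end{equation}
At $t=0$, the $x$-derivatives of $A$ and $G$ agree, and $\partial_tA=\partial_tG/2$. The analysis is organized around the map
\[
\Psi(z):=\big(t\sqrt{\partial_tA(z)},\ G(z)-\alpha,\ \partial_yA(z)\big).
\]
We will see that a robust optimizer approximately solves $\Psi(z)=(\sqrt\theta,0,0)$. Taking the square root in the first component makes this system nonsingular at $\theta=0$.

\begin{lemma}[Solution path and localization]\label{le:path}
There are positive $\eps_1,\eps_2,r_0,h_0$ such that the following hold for all $\Pb\in\PP$, with constants independent of $\Pb$. Here $\QQ:=\{|v|<\eps_1,\ |b|<\eps_1,\ b\ge0,\ |y|<\eps_2\}$.
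\begin{enumerate}
\item On $\QQ\times(-\eps_1,\eps_1)$, the functions $-\partial_vG$, $-\partial_vA$, $\partial_tG$, $\partial_tA$ are at least $1/C$. For each $(v,t)$ there is $y^\circ(v,t)$ in $B(0,\eps_2)$ with $\partial_yA(v,0,y^\circ,t)=0$ and
\begin{equation}\label{eq:growth}
A(v,b,y,t)-A(v,0,y^\circ,t)\ge(|b|+|y-y^\circ|^2)/C .
\end{equation}
\item On the face $b=0$ of this set, $\Psi$ is bi-Lipschitz. For $|h|\le h_0$, the equation $\Psi(z)=(h,0,0)$ has a solution $z(h)=(x(h),t(h))$ on this face, and $\|z(\cdot)\|_{C^s}\le C$.
\item We have $z(0)=z^*:=(x^*,0)$, where $x^*=x^*(\Pb)$ is the unique optimizer of \eqref{eq:ccp}. With $q:=\partial_tG(z^*)$ and $\lambda:=-1/\partial_vG(z^*)$, we have $t'(0)=\sqrt{2/q}$ and $c\tr x'(0)=\lambda\sqrt{2q}$. The eigenvalues of
\[
H:=\partial^2_{yy}G(z^*),\qquad\Gamma:=\int\partial_y\rho\,\partial_y\rho\tr d\nu_{z^*}
\]
lie in $[1/C,C]$.
\item There are events $\Omega_N$, with probability tending to one uniformly on $\PP$, on which the following holds for every $\theta\in(0,h_0^2]$. Problem \eqref{eq:drccp} has an optimizer, and each optimizer $\hat x$ lies in $\QQ$ and satisfies $\widehat G(\hat x,\eps_1/2)>\alpha$.
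\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:calc}(ii), $\|G-G_0\|_{C^{s+1}}\le Cr_0$, and likewise for $A$. Choose $\eps_2$ small, and then $\eps_1\le\tau$ and $r_0$ much smaller. The strict inequalities in \eqref{eq:signs} then hold uniformly on the box, for both $G$ and $A$. Since $|\partial_yA(v,0,0,t)|\le C(\eps_1+r_0)$, strong convexity in $y$ gives the interior minimizer $y^\circ$. Monotonicity in $b$ then gives \eqref{eq:growth}.

For $\Pb=\Pb_0$, the Jacobian of $\Psi$ in $(t,v,y)$ at $(x_0,0)$ is
\begin{equation}\label{eq:jac}
\begin{pmatrix}\sqrt{q/2}&0&0\\ q&-1/\lambda&0\\ *&*&H\end{pmatrix},
\end{equation}
which is invertible. For all $\Pb\in\PP$, the Jacobian is uniformly close to this matrix on the box, $\Psi$ is bounded in $C^s$, and $|\Psi(x_0,0)|\le Cr_0$. The inverse function theorem gives (ii).

Clearly $t(0)=0$. By (i), every $x\in\QQ\setminus\{x(0)\}$ with $c\tr x\le c\tr x(0)$ has $G(x,0)>\alpha$. So $x(0)$ is the unique optimizer within $\QQ$. The Jacobian at $z(0)$ again has the form \eqref{eq:jac}, which gives the two derivatives. The eigenvalue bounds follow from Assumption~\ref{as:opt}, Lemma~\ref{le:calc}(ii), and $|x(0)-x_0|\le Cr_0$.

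It remains to exclude distant points. Let $\QQ'\subset\QQ$ be a relatively open neighborhood of $x_0$ in $X$ with $\inf_{\QQ'}G_0(\cdot,\eps_1/2)>\alpha$. Every point $x$ of the compact set $\{x\in X\setminus\QQ'\mid c\tr x\le c\tr x_0\}$ has $\Pb_0(U(x))>\alpha$. By continuity of $F$ and monotone convergence, $\Pb_0(\bigcap_{|x'-x|\le\delta}U(x'))>\alpha$ for some $\delta>0$. By compactness, there are a small $\delta_1>0$ and finitely many sets $U_i$ with $\Pb_0(U_i)>\alpha$ such that $U(x)$ contains some $U_i$ whenever $x\in X\setminus\QQ'$ and $c\tr(x-x_0)\le\delta_1$. On the other hand, under $\Pb_0$ the point $x^+:=(\delta_1,0,0)$ satisfies $G(x^+,0)\le A(x^+,t^+)<\alpha$ for some $t^+>0$.

For small $r_0$, these strict inequalities hold with a fixed slack for all $\Pb\in\PP$. By Lemma~\ref{le:emp}(i) and Chebyshev's inequality, they hold with half that slack for $\Ph$, on events $\Omega_N$ as in the statement. So $x^+$ is feasible for \eqref{eq:ccp}. On $\Omega_N$ it is also feasible for \eqref{eq:drccp}, by \eqref{eq:dual}, if $h_0$ is small. Both feasible sets are closed, because $x\mapsto\Qb(U(x))$ is lower semicontinuous for each $\Qb$. Hence optimizers exist and lie in $\QQ'$. This completes (iii) and (iv).
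\end{proof}

The next lemma is the key step. It is deterministic and applies to all radii at once.

\begin{lemma}[Optimality conditions for the DRCCP]\label{le:opt}
On $\Omega_N$, let $h\in(0,h_0]$ and let $\hat x=(\hat v,\hat b,\hat y)$ be an optimizer of \eqref{eq:drccp} with $\theta=h^2$. There is $\hat t\in(0,\eps_1/2]$, with $\hat t\le C(h+R_N)$, such that $\hat x$ minimizes $\widehat A(\cdot,\hat t)$ over $\QQ\cap\{v=\hat v\}$. Put
\[
\hat z:=(\hat x,\hat t),\qquad\bar z:=(\hat v,0,y^\circ(\hat v,\hat t),\hat t),\qquad r:=|\hat y-y^\circ(\hat v,\hat t)| .
\]
Then
\begin{align}
|\hat b|+r^2&\le C(D(\bar z)-D(\hat z))\le CR_N,\label{eq:basic}\\
|\bar z-z(h)|&\le C(R_N+hr).\label{eq:track}
\end{align}
\end{lemma}

\begin{proof}
Let $\hat t$ attain the maximum in \eqref{eq:dual} for $U(\hat x)$. It is positive because $\theta>0$, and it is at most $\eps_1/2$ by Lemma~\ref{le:path}(iv) and concavity. Its optimality gives $\widehat G(\hat x,\hat t-)\le\alpha\le\widehat G(\hat x,\hat t)$. Since $G$ is continuous,
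\begin{equation}\label{eq:quantile}
|G(\hat z)-\alpha|\le R_N .
\end{equation}
Suppose some $x\in\QQ$ with $v=\hat v$ had $\hat t(\alpha-\widehat A(x,\hat t))>h^2$. By continuity of $\widehat A(\cdot,\hat t)$, we could lower $v$ and remain feasible, contradicting optimality. Therefore $\hat t(\alpha-\widehat A(\hat z))=h^2$, and $\hat x$ minimizes $\widehat A(\cdot,\hat t)$ on the slice. Comparing with $\bar z$ and using \eqref{eq:growth} gives \eqref{eq:basic}.

Since $t^2\partial_tA=t(G-A)$, inequality \eqref{eq:quantile} yields $|\Psi_1(\hat z)^2-h^2|\le2\hat tR_N$. Dividing by $\Psi_1(\hat z)+h\ge\hat t/C$, we obtain $|\Psi_1(\hat z)-h|\le CR_N$. In particular, $\hat t\le C(h+R_N)$.

We now pass from $\hat z$ to $\bar z$. As $\partial_yA(\bar z)=0$, we have $|\partial_yG(\bar z)|\le C\hat t$. Hence
\[
|G(\bar z)-G(\hat z)|\le C(|\hat b|+\hat tr+r^2),\qquad|\Psi_1(\bar z)-\Psi_1(\hat z)|\le C\hat t(|\hat b|+r).
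\]
Together with \eqref{eq:basic} and \eqref{eq:quantile}, this gives $|\Psi(\bar z)-(h,0,0)|\le C(R_N+hr)$. Lemma~\ref{le:path}(ii) yields \eqref{eq:track}.
\end{proof}

We can now answer the first question of \cite{source}. From here on, $W_N$ and $W$ are the processes of Lemma~\ref{le:emp}(iii) with $z'=z^*$.

\begin{theorem}[Exact rate of the DRCCP]\label{th:rate}
There is $\theta_0>0$ with the following property. For each $\Pb\in\PP$ and $\beta\in(0,1)$ there is $C$ such that, for all large $N$, with probability at least $1-\beta$,
\begin{gather}
C^{-1}\big(\sqrt\theta+N^{-1/3}\big)\le|\hat x-x^*|\le C\big(\sqrt\theta+N^{-1/3}\big),\label{eq:rate}\\
\big|c\tr\hat x-c\tr x^*-\lambda\sqrt{2q\theta}\big|\le C\big(\theta^{\min(s,2)/2}+N^{-1/2}\big)\label{eq:value}
\end{gather}
hold simultaneously for all $\theta\in(0,\theta_0]$ and all optimizers $\hat x$ of \eqref{eq:drccp}.
\end{theorem}

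\begin{proof}
We work on $\Omega_N$ and write $h=\sqrt\theta$.

\emph{Step 1: Upper bound.} By \eqref{eq:basic} and \eqref{eq:track}, both $\hat z$ and $\bar z$ are within $C(h+R_N+r)$ of $z^*$. Put $\omega(\delta):=\sup_{|z-z^*|\le\delta}|\Delta(z)-\Delta(z^*)|$. Since $D$ is an average of $\Delta$, we have $|D(z)-\Delta(z^*)|\le\omega(|z-z^*|)$. Apply Lemma~\ref{le:emp}(i) and \eqref{eq:peel} with $\delta_0=N^{-1/3}$, $\gamma=1/2$ and $\gamma'=1$. Then \eqref{eq:basic} gives
\[
r^2\le CMN^{-1/3}(h+R_N+r+N^{-1/3}).
\]
Consequently,
\begin{equation}\label{eq:r}
r\le M_N\big(N^{-1/3}+\sqrt{hN^{-1/3}}\big),
\end{equation}
where $M_N=O_p(1)$ uniformly on $\PP$, and $M_N$ depends neither on $h$ nor on $\hat x$. The upper bound in \eqref{eq:rate} follows.

\emph{Step 2: Optimal value.} The points $\hat z$ and $\bar z$ have the same cost, and $hr\le Ch\sqrt{R_N}\le C(h^2+R_N)$. So \eqref{eq:track} and Lemma~\ref{le:path}(ii)--(iii) bound the left side of \eqref{eq:value} by $C(h^{\min(s,2)}+R_N)$. This proves \eqref{eq:value}. Since $s>1$, for small enough $\theta_0$ it also gives
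\begin{equation}\label{eq:hlow}
h\le C(|\hat x-x^*|+R_N).
\end{equation}

\emph{Step 3: The cube-root barrier.} Let $\delta>0$ be small. Suppose that $R_N\le\delta N^{-1/3}$ and that, for some $\theta\le\theta_0$, some optimizer satisfies $|\hat x-x^*|\le\delta N^{-1/3}$. By \eqref{eq:hlow} and Lemma~\ref{le:opt}, $|\hat z-z^*|\le C\delta N^{-1/3}$.

Fix a unit vector $y_1$ in the $y$-coordinates. For all $a\in[0,1]$, the minimizing property in Lemma~\ref{le:opt} and $\partial_yA(z^*)=0$ give
\begin{align*}
0&\le N^{2/3}\big(\widehat A(\hat z+N^{-1/3}ay_1)-\widehat A(\hat z)\big)\\
&\le W_N(ay_1)+Ca^2+C\delta+2\sup_{|u|,|u'|\le2,\ |u-u'|\le C\delta}|W_N(u)-W_N(u')| .
\end{align*}
The last expression involves neither $\theta$ nor $\hat x$. Let $N\to\infty$, using Lemma~\ref{le:emp}(iii) and the portmanteau theorem, and then let $\delta\downarrow0$. The limiting upper probability of our supposition is at most the probability that $W(ay_1)\ge-Ca^2$ for all $a\in[0,1]$.

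The process $a\mapsto W(ay_1)$ is a Brownian motion with variance parameter $\int|\partial_y\rho\tr y_1|\,d\nu_{z^*}$, which is positive because $\Gamma\succ0$. By the law of the iterated logarithm at zero, that probability is zero. Also $R_N=o_p(N^{-1/3})$. Thus, for a suitable $\delta$ and large $N$, with probability at least $1-\beta/2$ all optimizers at all radii $\theta\le\theta_0$ satisfy $|\hat x-x^*|>\delta N^{-1/3}\ge R_N$. With \eqref{eq:hlow}, this proves the lower bound.
\end{proof}

\begin{remark}[Comparison with \cite{source}]
The radii $\eps_N$ in \cite{source} are chosen so that the ball contains $\Pb$ with high probability. A distribution with bounded density is at distance at least $N^{-1/m}/C$ from every $N$-point distribution, so $\eps_N\ge N^{-1/m}/C$. For $m\ge2$, the optimizers studied there therefore have error of exact order $\sqrt{\eps_N}$, which is no better than $N^{-1/(2m)}$. Smaller radii improve this to $N^{-1/3}$ but no further, even if the radius is chosen with knowledge of $x^*$. Radii above $\theta_0$ do not help, since the optimal value is nondecreasing in $\theta$. The square root in \eqref{eq:value} is the counterpart of the expansion in \cite{yanggao}.
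\end{remark}

Most of the error at large radii is the deterministic bias $x(\sqrt\theta)-x^*$. The next result shows that the fluctuation around $x(\sqrt\theta)$ \emph{decreases} with the radius. Let $E$ be the Jacobian of $x$ with respect to $y$ at $x^*$. Its range is the tangent space of the active constraints, which is $T$ when $\Pb=\Pb_0$.

\begin{theorem}[Limit laws of the DRCCP]\label{th:law}
Let $\theta_N\to0$ be positive and deterministic, put $h:=\sqrt{\theta_N}$, and let $\hat x$ be an optimizer of \eqref{eq:drccp} with radius $\theta_N$.
\begin{enumerate}
\item If $N^{1/3}h\to\bar h\in[0,\infty)$, then for each $\Pb\in\PP$, with $x'(0)$ expressed in local coordinates,
\[
N^{1/3}(\hat x-x(h))\Rightarrow E\,\argmin_y\Big\{\tfrac12y\tr Hy+\int_0^1W\big(\bar hx'(0)+y,\ a\bar ht'(0)\big)\,da\Big\}.
\]
\item If $N^{1/3}h\to\infty$, then uniformly on $\PP$,
\[
\hat x=x(h)+(Nh)^{-1/2}SZ_N+O_p(N^{-1/2}),\qquad S:=(q/2)^{1/4}EH^{-1}\Gamma^{1/2},
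\]
where $Z_N$ converges weakly to a standard Gaussian vector.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta_N:=N^{-1/3}$ in case (i) and $\delta_N:=(Nh)^{-1/2}$ in case (ii). In both cases $N^{-1/2}=o(\delta_N)$ and $h\delta_N=O(N^{-1/2})$. In case (ii), also $\delta_N=o(h)$.

\emph{Step 1: We have $r=O_p(\delta_N)$.} In case (i) this is \eqref{eq:r}. In case (ii), \eqref{eq:r} gives $r=o_p(h)$. The points $\hat z$ and $\bar z$ are within $C(R_N+r)$ of $z(h)$, and $t(h)$ is of order $h$. So they lie in $B(z(h),t(h)/2)$ with probability tending to one. Apply Lemma~\ref{le:emp}(ii) and \eqref{eq:peel} to the increments of $D$ from $z(h)$ within this ball, with $\delta_0=\delta_N$, $\gamma=1$ and $\gamma'=3/2$. Then \eqref{eq:basic} gives $r^2\le CM\delta_N^{1/2}(R_N+r+\delta_N)^{3/2}$, and the claim follows.

\emph{Step 2: The local problem.} Let $y(h)$ be the $y$-coordinate of $z(h)$, and put $\tilde z:=(\hat v,\hat b,y(h),\hat t)$. By Step 1, \eqref{eq:basic} and \eqref{eq:track}, we have $\tilde z=z(h)+O_p(N^{-1/2})$, and $\hat u:=(\hat y-y(h))/\delta_N$ is tight. Expanding the coordinate map gives
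\begin{equation}\label{eq:back}
\hat x-x(h)=\delta_NE\hat u+O_p(N^{-1/2}+h\delta_N+\delta_N^2)=\delta_NE\hat u+O_p(N^{-1/2}).
\end{equation}
By Lemma~\ref{le:opt}, $\hat u$ minimizes $\delta_N^{-2}(\widehat A(\tilde z+\delta_Ny)-\widehat A(\tilde z))$ over a domain that expands to the whole space. Since $\partial_yA(z(h))=0$, this function equals, uniformly on compact sets,
\begin{equation}\label{eq:local}
\tfrac12y\tr Hy+\delta_N^{-2}\big(D(\tilde z+\delta_Ny)-D(\tilde z)\big)+o_p(1).
\end{equation}

\emph{Step 3: Case (i).} Here $N^{1/3}(\tilde z-z^*)\to\bar hz'(0)$ in probability. By Lemma~\ref{le:emp}(iii), \eqref{eq:local} converges weakly to the process in the statement, minus its value at $y=0$.

Lemma~\ref{le:emp}(i) passes to the limit and gives $\Eb\sup_{|u|\le\delta}|W(u)|\le C\sqrt\delta$. By \eqref{eq:peel}, $W$ grows at most linearly, so a minimizer exists. For uniqueness, represent $W(u_x,u_t)$ as the integral of $\one\{\zeta+\nabla_x\rho\tr u_x\le u_t\}-\one\{\zeta\le0\}$ against white noise with intensity $\nu_{z^*}(d\xi)\,d\zeta$. The integrand for an increment of the limit process between $y$ and $y'$ is the difference of two translates of one nonconstant monotone function of $\zeta$. The translations differ by $\partial_y\rho\tr(y-y')$. Since $\Gamma\succ0$, the increment has positive variance. Now (E3) and \eqref{eq:back} give (i).

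\emph{Step 4: Case (ii).} By Lemma~\ref{le:emp}(ii), the middle term of \eqref{eq:local} is $y\tr Y_N+o_p(1)$ uniformly on compact sets, where $Y_N:=\sqrt N(\Ph-\Pb)(\sqrt h\,\partial_y\kappa_{z(h)})$. The summand $\sqrt h\,\partial_y\kappa_{z(h)}$ has mean $\sqrt h\,\partial_yA(z(h))=0$. By Lemma~\ref{le:calc}(ii), its covariance is
\[
\frac h{t(h)^2}\int_0^{t(h)}\!\!\int\partial_y\rho\,\partial_y\rho\tr d\nu_{(x(h),t)}\,dt=\sqrt{q/2}\;\Gamma+o(1).
\]
By \eqref{eq:L}, its fourth moment is at most $C/h=o(N)$. Lyapunov's theorem shows that $(q/2)^{-1/4}\Gamma^{-1/2}Y_N$ is asymptotically standard Gaussian. Comparing \eqref{eq:local} at $\hat u$ and at $-H^{-1}Y_N$ gives $\hat u=-H^{-1}Y_N+o_p(1)$. Set $Z_N:=(q/2)^{-1/4}\Gamma^{-1/2}H\hat u$ and use \eqref{eq:back}. All estimates used in this case are uniform on $\PP$.
\end{proof}

\begin{remark}[Discussion of the assumptions]
Assumption~\ref{as:opt}(i)--(ii) are the usual linear independence, strict complementarity and second-order conditions of nonlinear programming. Part (iii) says that there are tangent directions, and that each of them moves the boundary of the unsafe set to first order. Some such condition is needed for the cube-root barrier. If $T=\{0\}$, there is no $y$-coordinate, and Lemma~\ref{le:opt} gives $\hat x=x(\sqrt\theta)+O_p(N^{-1/2})$.

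For a basic example, take $\xi$ standard Gaussian in $\Rb^n$ with $n\ge2$, $F=\xi\tr x-1$, $\alpha<1/2$, $c\ne0$, the Euclidean norm, and $X$ a large ball. The feasible set is a ball and $T=c^\perp$. For $u\in T$ we have $\nabla_x\rho\tr u=-\xi\tr u/|x_0|$. Both assumptions hold, for every $s$.
\end{remark}

\section{Extrapolated solutions and their optimality}\label{sec:ci}

We turn to the second question of \cite{source}. In the Gaussian regime, the center of the robust optimizer is smooth in $\sqrt\theta$, and its covariance is proportional to $1/\sqrt\theta$. The coefficients are unknown, but this dependence on the radius is the same for every regular program. It is therefore enough to run a weighted regression.

Fix an integer $K\ge\ell+2$, a level $\beta\in(0,1)$, a base radius $\theta_N>0$, and a padding $\varrho_N\ge0$.
\begin{enumerate}
\item Split the samples into $K$ disjoint batches of size $\lfloor N/K\rfloor$. For $k\in[K]$, let $\hat x_k$ be an optimizer of \eqref{eq:drccp} on batch $k$ with radius $k^2\theta_N$, or any point of $X$ if that problem is infeasible.
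\item Let $\pi$ be the $\Rb^n$-valued polynomial of degree at most $\ell$ that minimizes $\sum_kk\,|\hat x_k-\pi(k)|^2$. The \emph{extrapolated solution} is $\check x:=\pi(0)$.
\item For a unit vector $e\in\Rb^n$, such as a coordinate vector, report the interval
\[
\mathcal I_N(e):=e\tr\check x\pm\big(\mathsf t\,\se(e)+\varrho_N\big),\qquad
\se(e)^2:=\frac{\upsilon}{K-\ell-1}\sum_{k=1}^Kk\,\big(e\tr(\hat x_k-\pi(k))\big)^2 .
\]
Here $\mathsf t$ is the $(1-\beta/2)$-quantile of Student's distribution with $K-\ell-1$ degrees of freedom, and $\upsilon$ is the $(0,0)$ entry of the inverse of $(\sum_kk^{1+i+j})_{i,j=0}^\ell$.
\end{enumerate}

\begin{theorem}[Accuracy and coverage of the extrapolated solution]\label{th:ci}
Let $\theta_N\to0$ and $N\theta_N^{3/2}\to\infty$, and put $\sigma_N:=N^{-1/2}\theta_N^{-1/4}$.
\begin{enumerate}
\item Uniformly on $\PP$, both $|\check x-x^*|$ and $\sup_e\se(e)$ are $O_p(\sigma_N+\theta_N^{s/2})$. For $\theta_N=N^{-2/(2s+1)}$, they are $O_p(N^{-s/(2s+1)})$.
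\item Suppose that $N\theta_N^{s+1/2}\to0$ and $\varrho_N=o(\sigma_N)$; the choice $\varrho_N=0$ is allowed. Then for each $\Pb\in\PP$ and each $e$ with $E\tr e\ne0$,
\[
\lim_{N\to\infty}\Pb^N\big(e\tr x^*\in\mathcal I_N(e)\big)=1-\beta .
\]
\item There is a constant $C_0$ such that, if $\varrho_N\ge C_0\theta_N^{s/2}$ and $\sqrt N\varrho_N\to\infty$, then
\[
\liminf_{N\to\infty}\ \inf_{\Pb\in\PP}\ \inf_{|e|=1}\Pb^N\big(e\tr x^*\in\mathcal I_N(e)\big)\ge1-\beta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $h=\sqrt{\theta_N}$ and $N_0=\lfloor N/K\rfloor$. By Lemma~\ref{le:path}(ii), $x(kh)$ differs by at most $Ch^s$ from the polynomial $\pi^*(k):=\sum_{j=0}^\ell x^{(j)}(0)(kh)^j/j!$, and $\pi^*(0)=x^*$. Theorem~\ref{th:law}(ii), applied to each batch, gives
\begin{equation}\label{eq:model}
|\hat x_k-x_k^\circ|\le Ch^s+O_p(N^{-1/2}),\qquad x_k^\circ:=\pi^*(k)+(N_0kh)^{-1/2}SZ_{N,k}.
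\end{equation}
The vectors $Z_{N,1},\dots,Z_{N,K}$ are independent and asymptotically standard Gaussian, uniformly on $\PP$. The fit is a fixed linear map that reproduces $\pi^*$, and $\se(e)$ is a seminorm of the data that vanishes at $\pi^*$. This proves (i).

Let $\mathcal I_N^\circ(e)$ be the interval computed from the $x_k^\circ$ without padding. If $S\tr e=0$, it is the single point $e\tr x^*$. Otherwise, put $\zeta_k:=e\tr SZ_{N,k}/|S\tr e|$. The vector $(\zeta_k)_{k\in[K]}$ is asymptotically standard Gaussian, even if $\Pb$ and $e$ vary with $N$. The numbers $\sqrt k\,e\tr x_k^\circ$ follow a linear model with design matrix $(k^{j+1/2})_{k,j}$ and errors equal to a common multiple of the $\zeta_k$. The coefficient with $j=0$ is $e\tr x^*$.

The studentized error of this coefficient is a fixed, almost everywhere continuous function of $(\zeta_k)$. For a standard Gaussian argument it has Student's distribution with $K-\ell-1$ degrees of freedom. So the coverage of $\mathcal I_N^\circ(e)$ tends to $1-\beta$.

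By \eqref{eq:model}, the endpoints of the unpadded interval computed from the $\hat x_k$ differ from those of $\mathcal I_N^\circ(e)$ by at most $C_1h^s+O_p(N^{-1/2})$. Under (ii), $S\tr e\neq0$ is fixed, and both this difference and the padding are $o_p(\sigma_N)$. They therefore do not affect the limiting coverage. Under (iii) with $C_0:=2C_1$, we have $\mathcal I_N(e)\supset\mathcal I_N^\circ(e)$ with probability tending to one uniformly.
\end{proof}

For instance, if $s=2$, one may take $\theta_N=N^{-1/2}$ and fit a straight line through $K\ge3$ robust solutions. The intervals are asymptotically exact and have length $O_p(N^{-3/8})$. They are thus shorter, in order, than the error of the robust optimizer at any single radius. Whenever $N\theta_N^{s+1/2}\to0$, the padding $\varrho_N=(\sigma_N(\theta_N^{s/2}+N^{-1/2}))^{1/2}$ satisfies the conditions of both (ii) and (iii) for large $N$, and it involves no unknown constant.

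With $\theta_N=N^{-2/(2s+1)}$ and $\varrho_N=C_0\theta_N^{s/2}$, the intervals are uniformly valid and have length $O_p(N^{-s/(2s+1)})$. The next theorem shows that this order is the best possible.

\begin{theorem}[Minimax lower bound]\label{th:lower}
Let $e\notin T^\perp$ be a unit vector and let $\gamma\in(0,1)$. There is $C$ such that, for all large $N$, the following hold with $\delta_N:=N^{-s/(2s+1)}/C$.
\begin{enumerate}
\item Every estimator $\tilde x$ based on $N$ samples satisfies
\[
\sup_{\Pb\in\PP}\Pb^N\big(|e\tr(\tilde x-x^*(\Pb))|\ge\delta_N\big)\ge(1-\gamma)/2 .
\]
\item Every interval that covers $e\tr x^*(\Pb)$ with probability at least $1-\beta$ for all $\Pb\in\PP$ has length at least $\delta_N$ with $\Pb_0^N$-probability at least $1-2\beta-\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Le Cam's two-point method. The matrices $E,H,\Gamma$ refer to $\Pb_0$.

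\emph{Step 1: The perturbation.} Since $E\tr e\ne0$ and $\Gamma\succ0$, the function $e\tr EH^{-1}\partial_y\rho(x_0,\cdot)$ is nonzero on a set of positive $\nu_0$-measure. Pick a point $\xi_0$ of this set at which $f_0>0$ and exactly one $F_j(x_0,\cdot)$ vanishes; both properties hold $\nu_0$-almost everywhere. Near $\xi_0$, use smooth coordinates $\eta=(\eta_1,\eta')$ with $\eta_1=\rho(x_0,\xi)$.

Let $\psi$ be smooth and compactly supported, with $\psi(0)=1$ and $\int\psi=0$. Let $\chi\ge0$ be a smooth bump supported very close to $\eta'(\xi_0)$. For $h:=N^{-1/(2s+1)}$, put
\[
\phi_h(\xi):=h^s\,\psi(\eta_1/h)\,\chi(\eta')\,|\det\nabla_\xi\eta| .
\]
Then $\int\phi_h=0$, and $\|\phi_h\|_{s'}\le Ch^{s-s'}$ for $1<s'\le s$. For a small fixed $\eps>0$ and large $N$, the function $f_0+\eps\phi_h$ is therefore the density of some $\Pb_h\in\PP$. Its $\chi^2$-divergence from $\Pb_0$ is at most $C\eps^2h^{2s+1}=C\eps^2/N$. So the total variation distance between $\Pb_h^N$ and $\Pb_0^N$ is at most $(\exp(C\eps^2)-1)^{1/2}$, which is below $\gamma$ for small $\eps$.

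\emph{Step 2: Displacement of the optimizer.} Let $\Psi_{\Pb}$ denote the map $\Psi$ for the distribution $\Pb$. The perturbation changes $G(x_0,0)$ by $O(h^{s+1})$. By the gradient formula in Lemma~\ref{le:calc}(ii),
\[
\Psi_{\Pb_h}(x_0,0)=\big(0,\ O(h^{s+1}),\ -\eps h^s\bar m\big),\qquad\bar m:=\int_{\eta_1=0}\partial_y\rho\;\chi(\eta')\,d\eta' .
\]
By the choice of $\xi_0$ and $\chi$, we have $e\tr EH^{-1}\bar m\ne0$. By Lemma~\ref{le:path}(ii), the zero $(x^*(\Pb_h),0)$ of $\Psi_{\Pb_h}$ is within $Ch^s$ of $(x_0,0)$. Lemma~\ref{le:calc}(ii) with an exponent $s'\in(1,s)$ shows that $\Psi_{\Pb_h}\to\Psi_{\Pb_0}$ in $C^1$. Linearizing and using \eqref{eq:jac}, we get
\[
x^*(\Pb_h)-x_0=\eps h^sEH^{-1}\bar m+o(h^s).
\]
Hence $|e\tr(x^*(\Pb_h)-x_0)|\ge2\delta_N$ for a suitable $C$ and all large $N$.

\emph{Step 3: Testing.} The events that $e\tr\tilde x$ is at distance less than $\delta_N$ from $e\tr x_0$ and from $e\tr x^*(\Pb_h)$ are disjoint. So the two error probabilities sum to at least $1-\gamma$, which gives (i). Under $\Pb_0^N$, an interval as in (ii) contains both values with probability at least $1-2\beta-\gamma$.
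\end{proof}

The extrapolated solution need not be feasible. One projection repairs this without affecting the rate.

\begin{corollary}[A feasible decision with the optimal rate]
Let $\theta_N=N^{-2/(2s+1)}$. Let $\tilde x$ be a point nearest to $\check x$ in the feasible set of \eqref{eq:drccp}, formed from all samples with radius $(\log N)/N$. Uniformly on $\PP$, we have $|\tilde x-x^*|=O_p(N^{-s/(2s+1)})$, and $\tilde x$ is feasible for \eqref{eq:ccp} with probability tending to one.
\end{corollary}

\begin{proof}
Put $h:=\sqrt{(\log N)/N}$, so that $R_N=o_p(h)$. The following statements hold with probability tending to one. Let $x^+$ be obtained from $x^*$ by increasing $v$ by $C_1h$. For large $C_1$, Lemma~\ref{le:path}(i) gives $\widehat A(x^+,h)\le\alpha-h$. By \eqref{eq:dual}, $x^+$ is feasible for the robust problem. Hence $|\tilde x-x^*|\le2|\check x-x^*|+Ch$, which gives the rate.

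It follows that $\widehat G(\tilde x,\eps_1/2)>\alpha$. So \eqref{eq:dual} provides $t\in(0,\eps_1/2]$ with $\widehat A(\tilde x,t)\le\alpha-h^2/t$. Therefore
\[
G(\tilde x,0)\le A(\tilde x,t)-t/C\le\alpha+R_N-h^2/t-t/C\le\alpha+R_N-h/C<\alpha.\qedhere
\]
\end{proof}

\section{Conclusion}

For regular chance-constrained programs, we found the exact rate and the limit laws of the Wasserstein distributionally robust optimizer. No single radius improves on $N^{-1/3}$. A regression across a few radii attains the minimax rate and gives confidence intervals for the true optimizer. This answers both questions of \cite{source} for such programs. The guarantees are asymptotic, concern global optimizers, and require a known lower bound on the smoothness of the density. We have not treated degenerate optimizers or the CVaR-constrained programs of \cite{source}. Finite-sample coverage bounds and adaptation to unknown smoothness are natural next steps.

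\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Lemma~\ref{le:calc}:} Define the extended-valued signed distances
\[
\rho_j(x,\xi):=\dist(\xi,\{F_j(x,\cdot)>0\})-\dist(\xi,\{F_j(x,\cdot)\le0\}).
\]
Then $U(x)=\{\min_j\rho_j<0\}$ and $\dist(\cdot,U(x))=(\min_j\rho_j)_+$.

\emph{Step 1: Charts and part (i).} Under Assumption~\ref{as:F}(i), we have $\rho_j=(d_j(x)-a_j(x)\tr\xi)/\|a_j(x)\|_*$. Put $\rho:=\min_j\rho_j$ and $\tau:=1$. Appending $m-p$ fixed linear functions to $(\rho_1,\dots,\rho_p)$ gives an affine bijection $\Phi_x$ of $\Rb^m$ that depends smoothly on $x$ near $x_0$. This is a single chart, with cutoff $\chi\equiv1$.

Under Assumption~\ref{as:F}(ii), let $\xi_0$ belong to the compact set $\mathcal B:=\{\xi\in\Sc\mid F(x_0,\xi)=0\}$. If $F_j(x_0,\xi_0)=0$, then near $(x_0,\xi_0)$ the value $\rho_j$ and the nearest boundary point $\zeta$ solve
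\[
F_j(x,\zeta)=0,\qquad\xi=\zeta-\rho_j\,\nabla_\xi F_j(x,\zeta)/|\nabla_\xi F_j(x,\zeta)| .
\]
By the implicit function theorem, $\rho_j$ is smooth there, and $\nabla_\xi\rho_j(x_0,\xi_0)$ is a nonzero multiple of $\nabla_\xi F_j(x_0,\xi_0)$. The remaining $\rho_j$ exceed a positive constant nearby. Appending linear functions to the active $\rho_j$ gives a diffeomorphism $\Phi_x$ on a neighborhood of $\xi_0$, smooth in $x$.

Cover $\mathcal B$ by finitely many such charts. Choose smooth cutoffs $\chi\ge0$, compactly supported in them, that sum to one on an open set $O\supset\mathcal B$. On $\Sc\setminus O$, the function $F(x_0,\cdot)$ is bounded away from zero. So for small $V$ and $\tau$ we have $|\min_j\rho_j|\ge2\tau$ there, with a sign independent of $x\in V$. We may also assume that the inactive $\rho_j$ exceed $2\tau$ in each chart. Let $\rho$ be $\min_j\rho_j$ truncated to $[-2\tau,2\tau]$. Part (i) follows in both cases.

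In a chart $\eta=\Phi_x(\xi)$, let $\eta_1,\dots,\eta_k$ be the coordinates given by the $\rho_j$. The image of the measure $\chi f\,d\xi$ has density $\tilde f(x,\eta):=(\chi f)(\Phi_x^{-1}\eta)\,|\det\nabla\Phi_x^{-1}(\eta)|$. All derivatives of $\Phi_x^{-1}\eta$ grow at most linearly in $\eta$, and $w(\xi)$ is comparable to $1+|\eta|$. The chain rule therefore gives
\begin{equation}\label{eq:decay}
\|\tilde f\|_{C^s(V\times B(\eta,1))}\le C\|f\|_s\exp(-|\eta|/C).
\end{equation}
The same bound holds after multiplying $\tilde f$ by one or two components of $\nabla_x\rho_j$.

\emph{Step 2: Part (ii).} Up to an additive constant, $-G(x,t)$ is the sum over the charts of $\int_{\eta_1,\dots,\eta_k>t}\tilde f\,d\eta$. As $\tilde f$ is the $C^1$ density of the image of a fixed measure, it satisfies the transport equation
\[
\partial_{x_i}\tilde f=-\operatorname{div}_\eta\big(\tilde f\,(\partial_{x_i}\Phi_x)\circ\Phi_x^{-1}\big).
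\]
Differentiating, and applying the divergence theorem on the orthant, we obtain
\[
\nabla G(x,t)=\sum_{\text{charts}}\ \sum_{j=1}^k\ \int_{\eta_j=t,\ \eta_l>t\ (l\in[k]\setminus\{j\})}(-\nabla_x\rho_j,1)\,\tilde f\,d\eta_{-j},
\]
where $\eta_{-j}$ omits the $j$-th coordinate. The measures on the right add up to $\nu_z$, and Fubini's theorem gives the disintegration of $\Pb$. After the substitution $\eta_l=t+\eta_l'$ for $l\in[k]\setminus\{j\}$, the domains no longer depend on $(x,t)$. By \eqref{eq:decay}, each integral then has $C^s$ norm at most $C\|f\|_s$. The same argument applies with the integrand $\nabla_x\rho_j\nabla_x\rho_j\tr$. The sign of $f$ played no role.

\emph{Step 3: Part (iii).} If $\delta$ is bounded below, the claims hold with $\mathcal R=\Rb^m$. For small $\delta$, the cutoffs sum to one on $\Sc\cap\{|\rho-t|\le\delta w\}$. In each chart, this set lies in $\bigcup_{j\le k}\{|\eta_j-t|\le C\delta(1+|\eta_{-j}|)\}$. Integrating first in $\eta_j$ and using \eqref{eq:decay} gives the first bound.

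Let $\mathcal R(x,\delta)$ consist of the points with $|\rho|\le\delta w$ at which $\rho_j\le C_1\delta w$ for at least two indices $j$. Integrating first in the two corresponding coordinates gives the bound $C\|f\|_s\delta^2$. For large $C_1$, at every other point with $|\rho|\le\delta w$ the minimizing index is constant on $B(x,\delta)\cap V$, and there is no truncation. There $\rho(\cdot,\xi)$ equals a single $\rho_j(\cdot,\xi)$, whose Hessian is at most $Cw(\xi)$.

\emph{Step 4: Part (iv).} Write $u=(u_x,u_t)$ and $u'=(u_x',u_t')$. The two indicators differ only where $|\rho(x,\cdot)|\le C\delta w$. In each chart, split the integral according to the index $j$ that minimizes $\eta_1,\dots,\eta_k$, and substitute $\eta_j=\delta\zeta$. For almost every $(\zeta,\eta_{-j})$, the integrand converges to $\tilde f|_{\eta_j=0}$ times the indicator of the following event: $\eta_l>0$ for all $l\in[k]\setminus\{j\}$, and $\zeta$ lies between $u_t-\nabla_x\rho_j\tr u_x$ and $u_t'-\nabla_x\rho_j\tr u_x'$. The integrand is dominated by a multiple of $\exp(-|\eta_{-j}|/C)\one\{|\zeta|\le C(1+|\eta_{-j}|)\}$. Dominated convergence and integration in $\zeta$ give the claim. \hfill$\blacksquare$

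\begin{thebibliography}{99}

\bibitem{chen} Z. Chen, D. Kuhn, and W. Wiesemann, ``Data-driven chance constrained programs over Wasserstein balls,'' arXiv:1809.00210, 2018.

\bibitem{xie} W. Xie, ``On distributionally robust chance constrained programs with Wasserstein distance,'' \emph{Mathematical Programming}, vol. 186, 2021.

\bibitem{hota} A. R. Hota, A. Cherukuri, and J. Lygeros, ``Data-driven chance constrained optimization under Wasserstein ambiguity sets,'' arXiv:1805.06729, 2018.

\bibitem{source} A. Cherukuri and A. R. Hota, ``Consistency of distributionally robust risk- and chance-constrained optimization under Wasserstein ambiguity sets,'' arXiv:2012.08850, 2020.

\bibitem{esfahani} P. Mohajerin Esfahani and D. Kuhn, ``Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations,'' \emph{Mathematical Programming}, vol. 171, 2018.

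\bibitem{bms} J. Blanchet, K. Murthy, and N. Si, ``Confidence regions in Wasserstein distributionally robust estimation,'' \emph{Biometrika}, vol. 109, 2022.

\bibitem{bs} J. Blanchet and A. Shapiro, ``Statistical limit theorems in distributionally robust optimization,'' arXiv:2303.14867, 2023.

\bibitem{honguyen} N. Ho-Nguyen and S. J. Wright, ``Adversarial classification via distributional robustness with Wasserstein ambiguity,'' \emph{Mathematical Programming}, vol. 198, 2023.

\bibitem{yanggao} Z. Yang and R. Gao, ``Wasserstein regularization for 0-1 loss,'' Optimization Online, 2022.

\bibitem{henrion} R. Henrion and W. R\"omisch, ``H\"older and Lipschitz stability of solution sets in programs with probabilistic constraints,'' \emph{Mathematical Programming}, vol. 100, 2004.

\bibitem{kp} J. Kim and D. Pollard, ``Cube root asymptotics,'' \emph{Annals of Statistics}, vol. 18, 1990.

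\bibitem{horowitz} J. L. Horowitz, ``A smoothed maximum score estimator for the binary response model,'' \emph{Econometrica}, vol. 60, 1992.

\bibitem{horowitz2} J. L. Horowitz, ``Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions,'' \emph{Econometric Theory}, vol. 9, 1993.

\bibitem{pena} A. Pe\~na-Ordieres, J. R. Luedtke, and A. W\"achter, ``Solving chance-constrained problems via a smooth sample-based nonlinear approximation,'' \emph{SIAM Journal on Optimization}, vol. 30, 2020.

\bibitem{schucany} W. R. Schucany and J. P. Sommers, ``Improvement of kernel type density estimators,'' \emph{Journal of the American Statistical Association}, vol. 72, 1977.

\bibitem{bach} F. Bach, ``On the effectiveness of Richardson extrapolation in data science,'' \emph{SIAM Journal on Mathematics of Data Science}, vol. 3, 2021.

\bibitem{im} R. Ibragimov and U. K. M\"uller, ``$t$-statistic based correlation and heterogeneity robust inference,'' \emph{Journal of Business \& Economic Statistics}, vol. 28, 2010.

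\bibitem{vw} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{vdv} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}
\end{document}
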